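# Polar Coding for Empirical Coordination with a Binary Auxiliary Variable: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cervia, Luzzi, Bloch and Le Treust showed that polar codes with a vanishing rate of common randomness achieve the Cuff–Schieler inner bound for empirical coordination over a discrete memoryless channel, when both nodes are non-causal and the auxiliary variable is binary. We give a simpler proof. Each block hands the next one a string that is already almost uniform, so the chain needs no frozen string, no key and no alignment of polarized sets. The only coding result we quote is source polarization. With private randomness at the nodes, as in the original scheme, no common randomness is needed.

## I. Introduction

Two devices joined by a noisy link may have to make their actions, and the signals they exchange, follow prescribed joint statistics. In the framework of Cuff, Permuter and Cover [2], they achieve *empirical coordination* if the joint histogram of these symbols approaches a target distribution. Cuff and Schieler [3] gave an inner bound on the achievable targets for non-causal nodes. Cervia, Luzzi, Bloch and Le Treust [1] achieved it with explicit polar codes when the auxiliary variable is binary.

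The proof in [1] intersects the polarized sets of the encoder and the decoder to obtain four classes of indices. One class is frozen to a shared random string. Another is moved into the next block under a one-time pad. The chain ends with a code for asymmetric channels [6], which requires a rate comparison and more shared randomness. Later schemes for strictly causal encoding [4] and strong coordination [5] build on this construction, and we know of no simpler published proof.

Our proof never intersects the two sets. In a block of length $n$, the encoder can accept about $nH(U|S)$ prescribed bits, provided they are almost uniform. The decoder needs about $nH(U|Y)\le nH(U|S)$ bits of help, and all but $o(n)$ of these are almost uniform already. We copy them unchanged into the next block. What remains is so short that any code of positive rate can carry it.

This removes the four classes, the frozen string, the pad and the asymmetric channel code. The pad is replaced by a short induction, and the typicality lemmas of [1] by one comparison with an i.i.d. block. The boundary case $I(U;S)=I(U;Y)$ needs no extra argument.

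The ingredients are known. Storing a block's syndrome in its successor and decoding backwards is due to Böcherer and Mathar [7]; see also [8]. Polar chaining was developed in [9], [10]. En Gad et al. [11] applied it to informed encoders, and sent a few leftover bits with a separate code. Chou and Bloch [12] split the syndrome into an almost uniform part and a negligible remainder, and described decoding by sampling. The closest chain is in Chou's wiretap code [13], which forwards the almost uniform part and sends the remainder separately. We adapt that chain by writing the forwarded bits into positions that are free given the source. The divergence computation in Lemma 1(b) and the blockwise treatment of histograms are standard [1], [14]. Our contribution is the shorter proof that results.

Section II gives the model and the theorem, Section III the scheme, and Section IV its analysis. Three short lemmas are proved in the Appendix.

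## II. Problem statement

### A. Notation

Alphabets are finite and logarithms are binary. For $n=2^m$, let $G_n=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes m}$, which is its own inverse over $\mathbb F_2$. Blocks are written in bold, as in $\mathbf V=V^{1:n}$, and $\mathbf V[J]$ lists the components with index in $J$. The *type* of a sequence is its empirical distribution.

We write $\mathbb V(P,Q)=\frac12\sum_a|P(a)-Q(a)|$ for the variational distance and $\mathbb D$ for the Kullback–Leibler divergence. Pinsker's inequality gives $\mathbb V^2\le\mathbb D$. The probabilities of an event under $P$ and $Q$ differ by at most $\mathbb V(P,Q)$, and applying the same random map to both laws cannot increase $\mathbb V$.

### B. System model and main result

Node 1 sees a whole sequence $S^{1:N}$, i.i.d. with law $P_S$, and sends $X^{1:N}$ through a memoryless channel $P_{Y|X}$. Node 2 sees the whole output $Y^{1:N}$ and chooses actions $\widehat S^{1:N}$. As in the scheme of [1], each node may use private randomness. The nodes may also share a random variable $C\in\mathcal C_N$, independent of the source, whose rate is $\frac1N\log|\mathcal C_N|$. Let $T_N$ be the joint type of $(S^{1:N},X^{1:N},Y^{1:N},\widehat S^{1:N})$.

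**Definition 1.** A sequence of codes *achieves* $P_{SXY\widehat S}$ if, for every $\epsilon>0$,
$$\lim_{N\to\infty}\mathbb P\{\mathbb V(T_N,P_{SXY\widehat S})>\epsilon\}=0 .$$

The following inner bound is recalled only for context.

**Theorem 1** ([3]). *A target $P_{SXY\widehat S}$ is achievable if there is an auxiliary variable $U$ such that*
$$P_{SUXY\widehat S}=P_SP_{U|S}P_{X|US}P_{Y|X}P_{\widehat S|UY},\qquad I(U;S)\le I(U;Y).\tag{1}$$

We prove the main theorem of [1], with the common randomness removed.

**Theorem 2.** *Suppose that (1) holds with $U\in\{0,1\}$. Then an explicit polar coding scheme achieves $P_{SXY\widehat S}$ using private randomness only. Encoding and decoding take $O(N\log N)$ operations.*

As in [1], the index sets are defined by entropy thresholds and computed beforehand, and arithmetic operations and random draws have unit cost. The inequality in (1) is a standing assumption of [1, Section III], although it is not repeated in the theorem there. It cannot be dropped: consider a constant $Y$ and a fair bit $\widehat S=U=S$.

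## III. Polar coding for coordination without keys

In this section we assume that $P_{Y|X}(\cdot|x)$ is not the same for all $x$. The opposite case needs no communication and is treated at the end of Section IV.

### A. Polar coding scheme

Let $U$ be a bit and $W$ any finite side information, possibly constant. Let $(\mathbf U,\mathbf W)$ consist of $n=2^m$ independent copies of $(U,W)$, and set
$$\mathbf V=\mathbf UG_n,\qquad h_j=H(V^j\mid V^{1:j-1},\mathbf W),\qquad \delta_n=2^{-n^{1/3}}.$$

**Theorem 3** (Source polarization [15], [16, Lemma 1]). *The sets*
$$\mathcal V_{V|W}=\{j:h_j>1-\delta_n\}\ \subseteq\ \mathcal H_{V|W}=\{j:h_j>\delta_n\}$$
*both have size $nH(U|W)+o(n)$.*

Both nodes use the same successive cancellation routine. For a set $J$ of indices and a string $M$ of $|J|$ bits, $\mathrm{SC}_{W,J}(\mathbf w,M)$ returns a random word $\mathbf v$ with $\mathbf v[J]=M$. It draws the other bits in increasing order of $j$, from
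$$P_{V^j|V^{1:j-1}\mathbf W}(\,\cdot\mid v^{1:j-1},\mathbf w).$$
If the conditioning event has probability zero, it draws a fair bit. The routine takes $O(n\log n)$ operations [15].

Given $N$, let $n$ be the power of two with $\sqrt N\le n<2\sqrt N$. Put $r=\min(|\mathcal V_{V|S}|,|\mathcal V_{V|Y}|)$ and define:

- $A$, the first $r$ indices of $\mathcal V_{V|S}$, where forwarded bits are written;
- $B$, the first $r$ indices of $\mathcal V_{V|Y}$, from which they are read;
- $L=\mathcal H_{V|Y}\setminus B$, the leftover indices.

It does not matter how $A$ meets $B$ or $L$. By (1) we have $H(U|Y)\le H(U|S)$, so Theorem 3 gives $r=nH(U|Y)+o(n)$. Hence
$$|L|=o(n),\qquad b:=n(1+|L|)=o(N).$$

Lemma 2 below provides a code that carries $b$ bits in at most $cb$ channel uses, for a constant $c$. We use $k=\lfloor (N-cb)/n\rfloor$ blocks of length $n$. For large $N$,
$$1\le k\le n,\qquad cb\le N-kn=o(N).\tag{2}$$

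### B. Encoding

Cut the first $kn$ source symbols into blocks $\mathbf S_1,\dots,\mathbf S_k$.

> **Algorithm 1 (Node 1).**
>
> 1. Draw $M_0$ privately and uniformly from $\{0,1\}^r$.
> 2. For $i=1,\dots,k$, set
> $$\widetilde{\mathbf V}_i=\mathrm{SC}_{S,A}(\mathbf S_i,M_{i-1}),\qquad M_i=\widetilde{\mathbf V}_i[B].$$
> Draw $\mathbf X_i$ letter by letter from $P_{X|US}$ with inputs $(\widetilde{\mathbf V}_iG_n,\mathbf S_i)$, and send it.
> 3. Send the *trailer* $(M_k,\widetilde{\mathbf V}_1[L],\dots,\widetilde{\mathbf V}_k[L])$, padded to $b$ bits, with the code of Lemma 2. Fill the remaining channel uses with a fixed symbol.

By (2), the trailer has $r+k|L|\le b$ bits and its codeword fits in the last $N-kn$ channel uses.

### C. Decoding

> **Algorithm 2 (Node 2).**
>
> 1. Decode the trailer, obtaining $\widehat M_k$ and estimates of all the $\widetilde{\mathbf V}_i[L]$.
> 2. For $i=k,\dots,1$, run $\mathrm{SC}_{Y,B\cup L}$ on $\mathbf Y_i$, with $\widehat M_i$ in the positions $B$ and the estimate of $\widetilde{\mathbf V}_i[L]$ in the positions $L$. Call the result $\widehat{\mathbf V}_i$, and set $\widehat M_{i-1}=\widehat{\mathbf V}_i[A]$.
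> 3. Draw each $\widehat{\mathbf S}_i$ letter by letter from $P_{\widehat S|UY}$ with inputs $(\widehat{\mathbf V}_iG_n,\mathbf Y_i)$. Use a fixed action in the last $N-kn$ positions.

**Remark 1.** Each node performs $O(kn\log n+b\log b)=O(N\log N)$ operations.

### D. Rate of common randomness

The two algorithms share no randomness, so the rate is zero at every block length.

## IV. Proof of Theorem 2

### A. Preliminary results

The first lemma describes the routine as a decoder and as a sampler.

**Lemma 1.** *In the setting of Theorem 3, the following hold for every index set $J$.*

*(a)* $\ \mathbb P\{\mathrm{SC}_{W,J}(\mathbf W,\mathbf V[J])\ne\mathbf V\}\le\sum_{j\notin J}h_j$.

*(b) If $M$ is uniform and independent of $\mathbf W$, and $\mathbf V'=\mathrm{SC}_{W,J}(\mathbf W,M)$, then*
$$\mathbb V(P_{\mathbf W\mathbf V},P_{\mathbf W\mathbf V'})^2\le\sum_{j\in J}(1-h_j).$$

**Lemma 2.** *Suppose that $P_{Y|X}(\cdot|x)$ depends on $x$. There is a constant $c$ such that, for large $b$, an explicit polar code carries $b$ bits in at most $cb$ channel uses. It takes $O(b\log b)$ operations and uses no common randomness. Its error probability tends to zero as $b\to\infty$, uniformly in the message.*

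From now on, $(\mathbf S,\mathbf U,\mathbf X,\mathbf Y,\widehat{\mathbf S})$ denotes an *ideal block*, i.i.d. with law (1), and $\mathbf V=\mathbf UG_n$. Put $\tau=\sqrt{n\delta_n}$, which tends to zero faster than any power of $1/n$.

**Lemma 3.** *For $1\le i\le k$, we have $\mathbb V(P_{\mathbf S_i\widetilde{\mathbf V}_i},P_{\mathbf S\mathbf V})\le 2i\tau$.*

### B. Achievability proof

Fix $\epsilon>0$ and let $a=|\mathcal S\times\mathcal X\times\mathcal Y\times\widehat{\mathcal S}|$. We first consider what Node 2 would compute in block $i$ from correct inputs. Let
$$\mathbf V_i^*=\mathrm{SC}_{Y,B\cup L}(\mathbf Y_i,\widetilde{\mathbf V}_i[B\cup L]),$$
and draw $\mathbf S_i^*$ from $P_{\widehat S|UY}$ with inputs $(\widetilde{\mathbf V}_iG_n,\mathbf Y_i)$. For these two operations, use the same private coins that Algorithm 2 uses for block $i$ in steps 2 and 3, respectively. Call block $i$ *bad* if $\mathbf V_i^*\neq\widetilde{\mathbf V}_i$, or if the type of $(\mathbf S_i,\mathbf X_i,\mathbf Y_i,\mathbf S_i^*)$ is more than $\epsilon/2$ from $P_{SXY\widehat S}$.

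The tuple $(\mathbf X_i,\mathbf Y_i,\mathbf V_i^*,\mathbf S_i^*)$ is obtained from $(\mathbf S_i,\widetilde{\mathbf V}_i)$ by a fixed random map. Suppose this map is applied to $(\mathbf S,\mathbf V)$ instead, so that the block is ideal. The first failure then has probability at most $n\delta_n$ by Lemma 1(a), since $B\cup L=\mathcal H_{V|Y}$. The second requires one of the $a$ letter frequencies to deviate by more than $\epsilon/a$. By Hoeffding's inequality, this has probability at most $2ae^{-2n\epsilon^2/a^2}$.

By Lemma 3, returning to the actual law of $(\mathbf S_i,\widetilde{\mathbf V}_i)$ adds at most $2i\tau$ to the probability that block $i$ is bad. Since $k\le n$,
$$\mathbb P\{\text{some block is bad}\}\le n\left(n\delta_n+2ae^{-2n\epsilon^2/a^2}+2n\tau\right)\longrightarrow0 .$$
By Lemma 2, the probability of decoding the trailer incorrectly also tends to zero.

Suppose the trailer is decoded correctly and no block is bad. Then $\widehat M_k=M_k$. Whenever $\widehat M_i=M_i$, the routine receives correct inputs in block $i$, so
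$$\widehat{\mathbf V}_i=\mathbf V_i^*=\widetilde{\mathbf V}_i,\qquad \widehat{\mathbf S}_i=\mathbf S_i^*,\qquad \widehat M_{i-1}=\widetilde{\mathbf V}_i[A]=M_{i-1}.$$
By backward induction, the actual type of every block is within $\epsilon/2$ of the target. The type $T_N$ is a weighted average of these $k$ types and the type of the last $N-kn$ positions. By convexity and (2),
$$\mathbb V(T_N,P_{SXY\widehat S})\le\frac\epsilon2+\frac{N-kn}{N}\le\epsilon$$
for large $N$, as required.

Finally, suppose that $P_{Y|X}(\cdot|x)$ does not depend on $x$. Then $I(U;Y)=0$, so (1) makes $U$ independent of $S$. Both nodes use the fixed word $u^{1:N}$ made of $\lfloor NP_U(1)\rfloor$ ones followed by zeros, and apply $P_{X|US}$ and $P_{\widehat S|UY}$ letter by letter. The tuples $(S^j,X^j,Y^j,\widehat S^j)$ are independent with laws $P_{SXY\widehat S|U=u^j}$, and the law of large numbers finishes the proof. ∎

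**Remark 2.** If the encoder and decoder must be deterministic given $C$, the private coins can be moved into $C$ at vanishing rate. Make each of the $O(N)$ random draws from $2\lceil\log N\rceil$ fair bits by rounding its distribution function. This changes the overall law by $O(1/N)$. Let $C$ consist of these bits, and run the code on $N$ successive source segments with the same $C$, as in the recycling of [14]. The rate of $C$ is $O((\log N)/N)$. By convexity, the expected distance of the overall type from the target is at most that for one segment, which tends to zero. Markov's inequality then gives coordination.

## Appendix

### A. Proof of Lemma 1

Let $p_j=P_{V^j|V^{1:j-1}\mathbf W}(V^j\mid V^{1:j-1},\mathbf W)$. This random variable is almost surely positive, and $\mathbb E[-\log p_j]=h_j$. Given $(\mathbf W,\mathbf V)$, the routine with input $(\mathbf W,\mathbf V[J])$ returns $\mathbf V$ with probability $\pi=\prod_{j\notin J}p_j$.

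(a) The error probability is $\mathbb E[1-\pi]\le\mathbb E[-\log\pi]=\sum_{j\notin J}h_j$.

(b) At the point $(\mathbf W,\mathbf V)$, the two laws have masses $P_{\mathbf W}(\mathbf W)\prod_{j}p_j$ and $P_{\mathbf W}(\mathbf W)\,2^{-|J|}\pi$. Hence
$$\mathbb D(P_{\mathbf W\mathbf V}\,\|\,P_{\mathbf W\mathbf V'})=\mathbb E\Big[\log\prod_{j\in J}2p_j\Big]=\sum_{j\in J}(1-h_j),$$
and Pinsker's inequality applies. ∎

### B. Proof of Lemma 2

Choose $x,x',y$ with $\alpha=P_{Y|X}(y|x)-P_{Y|X}(y|x')>0$. To send a bit $t$, use two channel slots numbered $0$ and $1$, with $x$ in slot $t$ and $x'$ in the other. The receiver picks a slot $\sigma$ uniformly at random. It answers $\sigma$ if that slot shows $y$, and $1-\sigma$ otherwise. For either value of $t$, the answer is correct with probability $(1+\alpha)/2$. We thus obtain a binary symmetric channel whose noise bit $E$ satisfies $\gamma:=1-H(E)>0$.

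On this channel we use Arıkan's code [17], whose reliability follows from Lemma 1. Let $\ell$ be the least power of two with $\ell\ge2b/\gamma$. Let $J$ be the set $\mathcal H$ of Theorem 3 for the bit $E$, at length $\ell$ and with constant side information. For large $b$, at least $\gamma\ell/2\ge b$ indices lie outside $J$. Form $\mathbf z$ by putting the message in the first $b$ of these positions and zeros elsewhere, and send $\mathbf zG_\ell$.

Multiplying the received word by $G_\ell$ gives $\mathbf z\oplus\mathbf EG_\ell$, which agrees with $\mathbf EG_\ell$ on $J$. By Lemma 1(a), the routine recovers $\mathbf EG_\ell$, and hence $\mathbf z$, except with probability at most $\ell\delta_\ell$, whatever the message. The code takes $2\ell\le 8b/\gamma$ channel uses and $O(\ell\log\ell)$ operations. ∎

### C. Proof of Lemma 3

Let $d_i$ be the distance in the statement, and let $e_i$ be the distance of the law of $M_i$ from uniform. Thus $e_0=0$.

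The string $M_{i-1}$ is independent of $\mathbf S_i$. Replacing it by an independent uniform string therefore changes the law of $(\mathbf S_i,\widetilde{\mathbf V}_i)$ by at most $e_{i-1}$. Lemma 1(b) with $(W,J)=(S,A)$ gives
$$d_i\le e_{i-1}+\tau .$$

Now apply Lemma 1(b) with $(W,J)=(Y,B)$. There $\mathbf V'[B]=M$ is uniform, so $\mathbf V[B]$ is within $\tau$ of uniform. Since $M_i=\widetilde{\mathbf V}_i[B]$,
$$e_i\le d_i+\tau .$$

By induction, $e_i\le2i\tau$ and $d_i\le(2i-1)\tau$. ∎
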